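\documentclass[12pt,a4paper]{article}
\usepackage{amsmath, amssymb}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\vb}{{\mathbf b}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\bF}{\overline{F}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\Ein}{\operatorname{Ein}}
\newcommand{\Ggeo}{\Gamma_{\rm geo}}

\begin{document}

\sloppy

\title{Extremal Bursts and Two-Sided Bounds for the Utilization Gain of the Queue Skipping Policy With Time-Varying Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Under the queue skipping policy an arriving batch replaces the contents of a
single-server system whenever it outnumbers the customers present.
Zeifman, Razumchik, Satin and Kovalev observed numerically that, with time-varying
arrivals, this policy keeps the server busier than pure blocking does.
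We find how large this advantage can be. The service intensity $\mu$ is constant,
the batch size has finite mean $b$, and the Poisson arrival intensity is a non-random
function bounded by $L$. The gain is the long-run ratio of the mean busy times
of the two systems, and $a=Lb/\mu$ is the peak load.
With constant arrival intensity the gain is always below $1.2985$.
We prove that its supremum over all intensities and all batch size distributions
lies between $1+a/4$ and $2+a/4$ for every $a>0$.
For geometric batches the extremal problem is solved exactly: widely spaced
rectangular bursts approach the supremum. Maximized also over the geometric
parameter, this supremum is given by an explicit formula. It exceeds the
constant-intensity value if and only if $a>1.029\dots$, and it equals
$\ln a-\ln\ln a+\gamma-1+o(1)$ as $a\to\infty$, where $\gamma$ is Euler's constant.

{\bf keywords:}
time-varying queueing system, queue skipping policy, loss system, utilization,
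extremal arrival intensity.

\section{Introduction}

The owner of a server which can hold only one job at a time has to decide
what to do when a second job arrives. The simplest rule is blocking: the newcomer
is turned away. If a job is a batch of customers and its size is visible, the
owner can keep whichever of the two jobs has more customers left. This is
the queue skipping policy. It interrupts jobs which are partly served, and its
purpose is to raise the utilization. So it is natural to ask by what factor the
utilization can rise.

Marin and Rossi \cite{marin} introduced the model and found its stationary
distribution for constant intensities. A discrete-time version with general service
times is treated in \cite{matyushenko}. Zeifman, Razumchik, Satin and Kovalev
\cite{zeifman} allowed the intensities to depend on time, with the arrival intensity
bounded by a constant $L$, and obtained ergodicity bounds. The last of their three
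contributions is a numerical comparison with the blocking system
\cite[Section~4.2]{zeifman}. For geometric batches and a sinusoidal arrival intensity
they report a clear advantage of skipping when the batches are large and the load is
high. We know of no earlier bound on this advantage for time-varying arrivals.

The stationary theory does not settle the question. Time variation is known to change
the performance of a loss system \cite{fond}, and it destroys the insensitivity of such
a system to the service time distribution \cite{davis}. Thus one has to optimize
over the shape of the intensity and over the batch size distribution together.

Throughout the paper the service intensity $\mu$ is constant and the mean batch size
$b$ is finite. The \emph{gain} is the long-run ratio of the mean busy times of the skipping
and the blocking system, and $a=Lb/\mu$ is the \emph{peak load}. As a benchmark,
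a constant arrival intensity $L$ gives a gain of at most
$(1+a)(1-e^{-a})/a<1.2985$; this follows easily from the stationary distribution.
For non-random intensities $\lambda(t)\le L$ we prove the following.

\begin{itemize}

\item The supremum of the gain over all such intensities and all batch size
distributions lies between $1+a/4$ and $2+a/4$, for every $a>0$ (Theorem~1).
The lower bound comes from a construction with two batch sizes and a periodic on--off
intensity. The upper bound also covers every other rule for choosing which batch to keep.

\item For geometric batches, the case compared in \cite{zeifman}, no intensity does better
than widely spaced rectangular bursts of height $L$. This holds for every load and every
geometric parameter, and it leads to an exact formula (Theorem~2). The largest gain
over geometric distributions coincides with the benchmark exactly when
$a\le1.029\dots$, and it grows like $\ln a$ (Corollaries~1 and~2).

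\item A large gain needs both sharp peaks and widely spread batch sizes. If the
intensity has peak-to-mean ratio $\kappa$, the gain is below $\kappa+0.2985$, and values
arbitrarily close to $\kappa$ or larger occur. For a fixed batch size distribution the
largest gain has, as $a\to\infty$, the order of the mean maximum of a Poisson($a$) number
of batch sizes (Propositions~1 and~2).

\end{itemize}

\noindent
The additive constant in Theorem~1 is not determined exactly. The coefficient
$1/4$ is exact, and it depends on $\lambda(t)$ being non-random: an intensity which
reacts to the state of the systems can produce a gain close to $1+a/2$.

Several tools are classical. The representation of the queue length as a maximum
is that of random exchange processes (see \cite{zerner}). The comparison system is the
$M_t/G/\infty$ queue \cite{eick}; its busy time and that of the blocking system are the
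dead times of type~II and type~I counters \cite{takacs}. Charging rejected jobs to an
accepted one is a standard device in on-line interval scheduling (see, for example,
\cite{woeginger}). The passage to tail probabilities, which gives an essentially
non-negative matrix, is taken from \cite{zeifman}.

Section~2 defines the two systems and the gain. The results are derived in Section~3.
Section~4 contains two examples, and Section~5 states what remains open.

\section{System description}

Two single-server systems are fed by the same Poisson flow of batches with intensity
$\lambda(t)$. The batch sizes are independent and have the distribution
$\vb=\{b_n,\ n\ge1\}$, with tails $B_k=\sum_{n\ge k}b_n$ and mean
$b=\sum_{k\ge1}B_k<\infty$. Customers are served one at a time, and the service times
are exponential with constant intensity $\mu>0$.

In the \emph{skipping system} a batch is admitted if its size exceeds the number of
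customers present, and those customers are then discarded. In the \emph{blocking system}
a batch is admitted only if the system is empty. A batch which is not admitted is lost.
Let $X(t)$ and $\tX(t)$ be the numbers of customers in these systems, with
$X(0)=\tX(0)=0$, and put $p_0(t)=\PP(X(t)=0)$, $\tp_0(t)=\PP(\tX(t)=0)$.

Let $D$ be the time needed to serve a whole batch, and put
$$
\bF(v)=\PP(D>v),\qquad I(v)=\int_v^\infty\bF(r)\,dr,\qquad I(0)=\EE D=b/\mu .
$$
The blocking system is the $M_t/G/1/0$ queue with service time $D$. For geometric batches,
$b_k=(1-q)q^{k-1}$ with $0<q<1$, it is the $M_t/M/1/0$ queue with service intensity
$\mu(1-q)$ used in \cite{zeifman}.

An intensity is \emph{admissible} if it is non-random, measurable, not almost everywhere
zero, and $0\le\lambda(t)\le L$. Its gain is
$$
G(\lambda)=\limsup_{T\to\infty}
\frac{\int_0^T(1-p_0(t))\,dt}{\int_0^T(1-\tp_0(t))\,dt}.
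$$
When the two long-run utilizations exist and are positive, $G(\lambda)$ is their ratio.
By a change of the time unit, the supremum of $G(\lambda)$ over admissible intensities
depends only on $\vb$ and $a=Lb/\mu$. We denote it by $\Gamma(a,\vb)$, and by $\Gamma_q(a)$
in the geometric case. The quantities of interest are
$$
\Gamma(a)=\sup_{\vb}\Gamma(a,\vb),\qquad \Ggeo(a)=\sup_{0<q<1}\Gamma_q(a).
$$
Below $\psi(y)=(1-e^{-y})/y$, $\psi(0)=1$, and $\Ein(y)=\int_0^y\psi(r)\,dr$.
Recall that $\Ein(y)-\ln y$ decreases to Euler's constant $\gamma$ as $y\to\infty$.

\section{Main result}

\subsection{Reduction to one burst and first bounds}

Let both systems use one Poisson process of potential service completions, of intensity
$\mu$, and let $S(s,t)$ be the number of its points in $(s,t]$. If batches of sizes
$\beta_i$ arrive at the instants $s_i$, induction over the events gives
$$
X(t)=\max\bigl(\{0\}\cup\{\beta_i-S(s_i,t):\ s_i\le t\}\bigr).
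$$
Call batch $i$ \emph{alive} at time $t\ge s_i$ if $\beta_i>S(s_i,t)$. Its lifetime is
distributed as $D$. The skipping server is busy exactly when some batch is
alive\footnote{Consider any other rule which holds one batch at a time, serves it without
idling and never recalls discarded customers. Its server is busy only when some batch
is alive. Hence all our upper bounds apply to it as well.}.
Given the service process, the number of batches with $\beta_i-S(s_i,t)\ge k$ is Poisson.
Therefore
\begin{equation}
u_k(t):=\PP(X(t)\ge k)=
\EE\Bigl[1-\exp\Bigl(-\int_0^t\lambda(s)B_{k+S(s,t)}\,ds\Bigr)\Bigr],\quad k\ge1.
\label{tails}
\end{equation}
Since $\EE B_{1+S(s,t)}=\bF(t-s)$, Jensen's inequality gives
\begin{equation}
1-p_0(t)\le1-e^{-m(t)},\qquad m(t)=\int_0^t\lambda(s)\bF(t-s)\,ds.
\label{jensen}
\end{equation}
The blocking system admits batches at the rate $\nu(t)=\lambda(t)\tp_0(t)$, and at most
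one of the batches admitted by it is alive at any time. Thus
\begin{equation}
1-\tp_0(t)=\int_0^t\nu(s)\bF(t-s)\,ds.
\label{block}
\end{equation}

An admissible intensity with bounded support is called a \emph{burst}, and
$\lambda_\tau=L\ind_{[0,\tau]}$ is the \emph{rectangular} burst of length $\tau$.
For a burst put
$$
C(\lambda)=\int_0^\infty(1-p_0)\,dt,\qquad N(\lambda)=\int_0^\infty\nu\,dt,\qquad
\tC(\lambda)=\int_0^\infty(1-\tp_0)\,dt=\frac b\mu N(\lambda).
$$

We first show that it is enough to study bursts. Let $\lambda$ be admissible and $0<h<T$.
By \eqref{block},
$$
0\le\frac b\mu\int_0^T\nu\,dt-\int_0^T(1-\tp_0)\,dt=\int_0^T\nu(s)I(T-s)\,ds
\le I(h)\int_0^T\nu\,dt+I(0)\int_{T-h}^T\nu\,dt .
$$
The last integral is at most $Lh$, and it tends to zero if $\int_0^\infty\nu\,dt<\infty$.
In either case it is $o\bigl(\int_0^T\nu\,dt\bigr)$. As $I(h)\to0$ for $h\to\infty$, we get
\begin{equation}
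\int_0^T(1-\tp_0)\,dt\sim\frac b\mu\int_0^T\nu\,dt=\tC(\lambda\ind_{[0,T]}),
\qquad T\to\infty.
\label{little}
\end{equation}
Also $\int_0^T(1-p_0)\,dt\le C(\lambda\ind_{[0,T]})$. So $G(\lambda)$ does not exceed
the supremum of $C/\tC$ over bursts.

Conversely, take a burst $\lambda$ supported in $[0,\tau]$ and repeat it with period $P>\tau$.
By \eqref{tails}, the mean busy time of the skipping server in each period is at least
that in the first period, which tends to $C(\lambda)$ as $P\to\infty$. By \eqref{block},
the blocking system is busy at the start of a period with probability at most $LI(P-\tau)$.
Hence it admits on average at most $N(\lambda)+L^2\tau I(P-\tau)$ batches in each period.
Together with \eqref{little} this proves the following.

\medskip

\textit{{\bf Lemma.} $\Gamma(a,\vb)$ is the supremum of $C(\lambda)/\tC(\lambda)$ over all
bursts. The $P$-periodic repetition of a burst $\lambda$ has gain at least
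$C(\lambda)/\tC(\lambda)-o(1)$ as $P\to\infty$.}

\medskip

Suppose now that the time average
$\overline\lambda=\lim_{T\to\infty}T^{-1}\int_0^T\lambda\,dt$ exists and is positive.
Put $\overline a=\overline\lambda b/\mu$ and $\kappa=L/\overline\lambda$.
By \eqref{jensen} and concavity,
$\limsup T^{-1}\int_0^T(1-p_0)\,dt\le1-e^{-\overline a}$.
From $\lambda\le\nu+L(1-\tp_0)$ and \eqref{little} we get
$\liminf T^{-1}\int_0^T(1-\tp_0)\,dt\ge\overline a/(1+a)$. Thus
$$
G(\lambda)\le(1+a)\psi(\overline a)
=(1+\overline a)\psi(\overline a)+(\kappa-1)(1-e^{-\overline a}).
$$
The function $(1+y)\psi(y)$ is largest at the positive root $y=1.793\dots$ of
$e^y=1+y+y^2$, where it equals $1.2984\dots$.

For $\lambda\equiv L$, formula \eqref{tails} gives $p_0(t)\to\prod_k(1+aB_k/b)^{-1}$,
while $\tp_0(t)\to1/(1+a)$. The product tends to $e^{-a}$ as $b\to\infty$, so the bound
is approached. For $\kappa>1$ take geometric batches, and let $\lambda=L$ on the first
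$1/\kappa$ of each period $P$ and $\lambda=0$ on the rest. The mean busy time of the blocking
server in a period is at most $P/\kappa+b/\mu$. By \eqref{tails}, that of the skipping
server tends to $P$ as $L\to\infty$. Since $P$ can be large, we arrive at

\medskip

\textit{{\bf Proposition 1.} If an admissible $\lambda$ has a positive time average, then
$$
G(\lambda)\le(1+a)\psi(\overline a)<\kappa+0.2985
$$
for every batch size distribution. For $\lambda\equiv L$ and fixed $a$ the gain tends to
$(1+a)\psi(a)$ as $b\to\infty$. For all $\kappa>1$ and $\varepsilon>0$, a gain above
$\kappa-\varepsilon$ occurs with geometric batches and a periodic intensity of
peak-to-mean ratio $\kappa$, at a sufficiently high load.}

\medskip

Next fix $\vb$ and take $\mu=1$, so that $L=a/b$. The concave function
$M(y)=\sum_{k\ge1}(1-e^{-yB_k})$ is the mean size of the largest of a Poisson($y$) number
of batches. The skipping server is busy during the life of the largest batch, so
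$C(\lambda_\tau)\ge M(L\tau)$. Any two admissions to the blocking system are separated
by a service completion, so $N(\lambda_\tau)\le1+\tau$.

For an upper bound, group each batch admitted to the blocking system with the batches
which arrive during its lifetime $D$. Every batch belongs to a group. Given $D$, the
largest of the later batches in the group has mean size at most $M(LD)$, and that many
further service completions end all lives in the group. Hence for every burst
$C(\lambda)\le N(\lambda)(b+\EE M(LD))\le N(\lambda)(b+M(a))$. The Lemma now gives

\medskip

\textit{{\bf Proposition 2.} For every $\vb$ and all $a>0$, $\tau>0$,
$$
\frac{M(a\tau/b)}{b(1+\tau)}\le\Gamma(a,\vb)\le1+\frac{M(a)}b .
$$}

\noindent
Since $M(a/b)\ge M(a)/b$, for fixed $\vb$ the largest gain has the order of $M(a)$ as
$a\to\infty$. It stays bounded if and only if $\vb$ has finite support. It is $O(\ln a)$
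under the hypothesis $b_k=O(q^k)$ of the Theorem in \cite{zeifman}, and it has order $a^{1/s}$
if $B_k$ has order $k^{-s}$, $s>1$.

\subsection{Arbitrary batch size distribution}

We now derive an upper bound which is uniform in $\vb$. Choose the time unit so that
$L=1$. Then $0\le\lambda\le1$ and $\EE D=a$. Put
$$
\Lambda(d)=\int_0^d\lambda\,dt,\qquad
m(s,t)=\int_s^t\lambda(r)\bF(t-r)\,dr,\qquad
g(d)=\int_d^\infty\lambda\bF\,dt,
$$
and write $g=g(0)$. Note that $g=\EE\Lambda(D)\le a$.

\medskip

\noindent\emph{Step 1: an overlap inequality.}
We claim that for every measurable $\lambda$ with values in $[0,1]$
\begin{equation}
\int_0^\infty\bF(t)\bigl(1-e^{-m(0,t)}\bigr)\,dt\ge g-1+e^{-g}.
\label{overlap}
\end{equation}

Take points $s_1\le\dots\le s_n\le s_{n+1}=d$ and intervals $[s_i,s_i+D_i]$ of fixed
lengths. The measure of their union within $(-\infty,d]$ is a non-decreasing function of
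each gap $s_{i+1}-s_i$\footnote{This elementary fact is a one-dimensional relative of
Kneser--Poulsen monotonicity, see \cite{bezdek}.}. Indeed, let $A$ be the union of the
first $i$ intervals, and let $A'$ be the part of $(-\infty,d]$ covered by the others.
The measure in question is
$$
|A\cap(-\infty,d]|+|A'|-|A\cap A'| .
$$
Enlarging the $i$th gap amounts to moving $A$ to the left, which does not decrease the first
term. The set $A\cap[s_{i+1},\infty)$ is empty or is an interval with left end $s_{i+1}$,
and it shrinks under this motion. Since $A'\subset[s_{i+1},\infty)$, the quantity
$|A\cap A'|$ does not increase.

Now let the $s_i$ be the points in $[0,d]$ of a Poisson process of intensity $\lambda$, and
let the $D_i$ be independent copies of $D$. A point $t\le d$ is covered with probability
$1-e^{-m(0,t)}$. The map $s\mapsto\Lambda(s)$ enlarges no gap, and it turns the $s_i$ into a
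unit Poisson process on $[0,\Lambda(d)]$. Keeping the lengths $D_i$ and taking expectations,
we obtain
\begin{equation}
\int_0^d\bigl(1-e^{-m(0,t)}\bigr)\,dt\ge
\int_0^{\Lambda(d)}\Bigl(1-\exp\Bigl(-\int_0^v\bF(r)\,dr\Bigr)\Bigr)dv.
\label{compress}
\end{equation}
Let $\xi=\Lambda(D)$ and $W(v)=\int_0^v\PP(\xi>r)\,dr$. Since $\xi\le D$, we have
$W(v)\le\int_0^v\bF\,dr$; also $W(\infty)=g$. Average \eqref{compress} over $d$
distributed as $D$. The left side becomes the left side of \eqref{overlap}, and the right
side is at least
$$
\int_0^\infty\PP(\xi>v)\bigl(1-e^{-W(v)}\bigr)\,dv=\int_0^g(1-e^{-y})\,dy=g-1+e^{-g}.
$$
This proves \eqref{overlap}. Applied to $\lambda\ind_{[d,\infty)}$, it reads
\begin{equation}
\int_d^\infty\bF(t)e^{-m(d,t)}\,dt\le\int_d^\infty(1-\lambda)\bF\,dt+1-e^{-g(d)}.
\label{overlap2}
\end{equation}

\medskip

\noindent\emph{Step 2: charging the busy time to the admitted batches.}
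The idea is to assign each busy instant to the most recent batch alive, and then to
pass the share of each blocked batch to the batch which blocked it. Let $\lambda$ be a burst, and put
$$
V(s)=\int_s^\infty\bigl(1-e^{-m(s,t)}\bigr)\,dt,\qquad
f(s)=\int_s^\infty\bF(t-s)e^{-m(s,t)}\,dt .
$$
Since $1-e^{-m(s,t)}=\int_s^t\lambda(r)\bF(t-r)e^{-m(r,t)}\,dr$, we have
$V(s)=\int_s^\infty\lambda f\,dr$. By \eqref{block},
$\lambda(r)=\nu(r)+\lambda(r)\int_0^r\nu(s)\bF(r-s)\,ds$. Thus \eqref{jensen} yields
\begin{equation}
C(\lambda)\le V(0)=\int_0^\infty\nu(s)\Phi(s)\,ds,\qquad
\Phi(s)=f(s)+\int_s^\infty\bF(r-s)\lambda(r)f(r)\,dr .
\label{charge}
\end{equation}
The value $\Phi(s)$ is $\Phi(0)$ computed for the intensity $\lambda(s+\cdot)$. So it suffices
to bound $\Phi(0)$ uniformly over all $\lambda$ with bounded support and values in $[0,1]$. We have
$$
\Phi(0)=\EE\Bigl[\int_0^De^{-m(0,t)}\,dt+V(0)-V(D)\Bigr].
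$$
Splitting the integral $V(0)$ at $t=D$ gives
\begin{equation}
\Phi(0)=a+\EE R(D),\qquad
R(d)=\int_d^\infty\bigl(e^{-m(d,t)}-e^{-m(0,t)}\bigr)\,dt .
\label{phi}
\end{equation}

\medskip

\noindent\emph{Step 3: two bounds for $\EE R(D)$.}
For $t\ge d$,
\begin{equation}
m(0,t)-m(d,t)=\int_0^d\lambda(r)\bF(t-r)\,dr\le\Lambda(d)\bF(t-d).
\label{diff}
\end{equation}
The equality in \eqref{diff} and $\lambda\le1$ give $R(d)\le\int_0^dI(v)\,dv$. Hence
\begin{equation}
\EE R(D)\le\int_0^\infty\bF(v)I(v)\,dv=\frac{a^2}2 .
\label{half}
\end{equation}

For the second bound fix $d$ with $\Lambda(d)>0$ (otherwise $R(d)=0$). Let
$H(v)=1-e^{-\Lambda(d)\bF(v)}$. This function is non-increasing and $H\le\Lambda(d)\bF$.
By \eqref{diff},
\begin{align*}
R(d)&\le\int_d^\infty H(t-d)e^{-m(d,t)}\,dt\\
&\le\int_d^\infty\bigl(H(t-d)-H(t)\bigr)\,dt+\int_d^\infty H(t)e^{-m(d,t)}\,dt\\
&\le\int_0^dH(t)\,dt+\Lambda(d)\int_d^\infty\bF(t)e^{-m(d,t)}\,dt .
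\end{align*}
Jensen's inequality for the probability measure $\lambda(t)\,dt/\Lambda(d)$ on $[0,d]$ gives
$$
\int_0^d\lambda H\,dt\le\Lambda(d)\Bigl(1-\exp\Bigl(-\int_0^d\lambda\bF\,dt\Bigr)\Bigr)
\le\Lambda(d)(1-e^{-g}).
$$
Also $\int_0^d(1-\lambda)H\,dt\le\Lambda(d)\int_0^d(1-\lambda)\bF\,dt$. Using \eqref{overlap2}
and $\int_0^\infty(1-\lambda)\bF\,dt=a-g$, we get
$$
R(d)\le\Lambda(d)\bigl(a-g+2-e^{-g}-e^{-g(d)}\bigr).
$$
Since $g(t)$ is non-increasing,
$$
\EE\bigl[\Lambda(D)e^{-g(D)}\bigr]\ge\EE\int_0^D\lambda(t)e^{-g(t)}\,dt
=\int_0^\infty\lambda(t)\bF(t)e^{-g(t)}\,dt=1-e^{-g}.
$$
Therefore
$$
\EE R(D)\le g(a-g)+g+(g-1)(1-e^{-g}).
$$
If $g\le1$, the right side is at most $g(a-g)+g\le a^2/4+a$. If $g>1$, it is at most
$g(a+2-g)-1\le(a+2)^2/4-1$. In both cases
\begin{equation}
\EE R(D)\le a+\frac{a^2}4 .
\label{quarter}
\end{equation}
As $\tC(\lambda)=aN(\lambda)$, relations \eqref{charge}, \eqref{phi}, \eqref{half} and
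\eqref{quarter} show that $C(\lambda)/\tC(\lambda)\le\min\{1+a/2,\ 2+a/4\}$ for every burst.

\medskip

\noindent\emph{Step 4: the construction.}
We let small batches carry a part $x$ of the peak load. They keep the blocking system
occupied during a burst. Rare huge batches carry the rest. The skipping system catches almost
all of them, while the blocking system catches only the fraction $1/(1+x)$.

Take now $\mu=1$. Fix $x\in(0,a)$ and an integer $n\ge1$. For an integer $K>na/x$, let a
batch have size $K$ with probability $\varepsilon=(na/x-n)/(K-n)$ and size $n$ otherwise.
Then $b=na/x$ and $L=a/b=x/n$ do not depend on $K$. Consider the burst $\lambda_\tau$.
Let $C_n(\tau)$ and $N_n(\tau)$ be the values of $C$ and $N$ in the reference systems
which have the same arrivals and service process, but in which all batches have size $n$.

The event $E$ that a batch of size $K$ arrives has probability $1-e^{-L\tau\varepsilon}$.
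As $K\to\infty$, we have $\PP(E)\to0$ and $K\PP(E)\to(a-x)\tau$. Outside $E$ both systems
coincide with the reference ones. Given $E$, the mean busy time of the skipping server is
at least $K$. The number of admissions never exceeds the number of arrivals, whose law
does not depend on $K$. Hence
$$
\liminf_{K\to\infty}C(\lambda_\tau)\ge C_n(\tau)+(a-x)\tau,\qquad
\lim_{K\to\infty}N(\lambda_\tau)=N_n(\tau).
$$

Let $\tau\to\infty$. By the elementary renewal theorem,
$N_n(\tau)/\tau\to(n+1/L)^{-1}=L/(1+x)$. Under the constant intensity $L$, the idle
probability of the reference skipping system tends to $(1+L)^{-n}$ by \eqref{tails}.
So $\liminf C_n(\tau)/\tau\ge1-(1+x/n)^{-n}$. Since $\tC=bN$ and $bL=a$, the Lemma gives
$$
\Gamma(a)\ge\frac{1+x}a\Bigl(a-x+1-\Bigl(1+\frac xn\Bigr)^{-n}\Bigr).
$$
Letting $n\to\infty$ replaces the last term by $e^{-x}$. At $x=a/2$ the resulting bound is
$\bigl((1+x)^2-(1+x)e^{-x}\bigr)/a$, which exceeds $\bigl((1+x)^2-1\bigr)/a=1+a/4$.
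We have proved

\medskip

\textit{{\bf Theorem 1.} Let
$$
\Gamma_-(a)=\max_{0\le x\le a}\frac{(1+x)(a-x+1-e^{-x})}a .
$$
For every peak load $a>0$, the supremum of the gain over all admissible intensities and all
batch size distributions with finite mean satisfies
$$
1+\frac a4<\Gamma_-(a)\le\Gamma(a)\le\min\Bigl\{1+\frac a2,\ 2+\frac a4\Bigr\}.
$$
The lower bound holds already for periodic intensities with values in $\{0,L\}$ and
distributions with two batch sizes.}

\subsection{Geometric batch size distribution}

Let $b_k=(1-q)q^{k-1}$, and choose the time unit so that $\mu(1-q)=1$. Then $L=a$,
$\bF(t)=e^{-t}$ and $B_k=\mu b_k$. The forward Kolmogorov equations for the tails $u_k$
and for $v=1-\tp_0$ are
\begin{equation}
u_k'=\lambda B_k(1-u_k)-\mu(u_k-u_{k+1}),\qquad v'=\lambda(1-v)-v.
\label{kolm}
\end{equation}
Let $\lambda$ be a burst, so that $u_k(0)=u_k(\infty)=0$. Integrating the first equation
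over $t$ and summing over $k$, we find
\begin{equation}
C(\lambda)=\int_0^\infty\lambda\sum_{k\ge1}b_k(1-u_k)\,dt,\qquad
\tC(\lambda)=\int_0^\infty\lambda(1-v)\,dt .
\label{admit}
\end{equation}
Thus $C$ and $\tC$ are the mean numbers of batches admitted to the two systems.

By \eqref{tails}, $u_k(t)=\EE\bigl[1-\exp(-q^{k-1}Z(t))\bigr]$, where
$Z(t)=\int_0^t\lambda(s)q^{S(s,t)}\,ds$. Since $1-e^{-qy}\ge q(1-e^{-y})$ for $y\ge0$,
we have $u_{k+1}\ge qu_k$. That is,
\begin{equation}
\mu(u_k-u_{k+1})\le u_k .
\label{hazard}
\end{equation}

We use \eqref{hazard} to replace $\lambda$ by a random mixture of rectangular bursts.
Put $\theta(t)=\lambda(t)/L\in[0,1]$. Consider auxiliary skipping and blocking systems with
arrival intensity $\theta(t)L$ and service intensity $\theta(t)\mu$. In addition, let both be
emptied by catastrophes, which form an independent Poisson process of intensity $1-\theta(t)$.
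Their characteristics $\hat u_k$ and $\hat v$ vanish at $t=0$ and satisfy
$$
\hat u_k'=\lambda B_k(1-\hat u_k)-\theta\mu(\hat u_k-\hat u_{k+1})-(1-\theta)\hat u_k,
\qquad
\hat v'=\lambda(1-\hat v)-\theta\hat v-(1-\theta)\hat v .
$$
Hence $\hat v=v$. The differences $y_k=u_k-\hat u_k$ solve
$$
y_k'=-(\lambda B_k+\theta\mu+1-\theta)y_k+\theta\mu y_{k+1}
+(1-\theta)\bigl(u_k-\mu(u_k-u_{k+1})\bigr),\qquad y_k(0)=0.
$$
The matrix of this system is bounded in $l_\infty$ and essentially non-negative, so its Cauchy
operator is non-negative. The free term is non-negative by \eqref{hazard}. Therefore
$u_k\ge\hat u_k$ for all $k$. By \eqref{admit}, the auxiliary skipping system admits on average
at least $C(\lambda)$ batches, and the auxiliary blocking system admits exactly $\tC(\lambda)$.

Condition on the catastrophes. They cut a bounded interval $[0,T]$ containing the support of
$\lambda$ into finitely many intervals $J_i$. On $J_i$ the auxiliary systems start empty.
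In the time scale $\int\theta\,dt$ they are the original systems with constant arrival
intensity $L$, run for the time $\tau_i=\int_{J_i}\theta\,dt$. Applying \eqref{admit} to
$\lambda_{\tau_i}$ and omitting the terms with $\tau_i=0$, we obtain
\begin{equation}
C(\lambda)\le\EE\sum_iC(\lambda_{\tau_i}),\qquad
\tC(\lambda)=\EE\sum_i\tC(\lambda_{\tau_i}).
\label{mixture}
\end{equation}
So $C(\lambda)/\tC(\lambda)\le\sup_\tau C(\lambda_\tau)/\tC(\lambda_\tau)$.

It remains to optimize over $q$. Put
$$
c(\tau)=a\int_0^\tau\psi\bigl(a(1-e^{-t})\bigr)\,dt,\qquad
\widetilde c(\tau)=\frac a{1+a}\int_0^\tau\bigl(1+ae^{-(1+a)t}\bigr)\,dt .
$$
Solving the second equation in \eqref{kolm} gives $\tC(\lambda_\tau)=\widetilde c(\tau)$ for
every $q$. For this burst $m'=\lambda_\tau-m$, $m(0)=m(\infty)=0$, and $m(t)=a(1-e^{-t})$ on
$[0,\tau]$. So \eqref{jensen} gives
\begin{equation}
C(\lambda_\tau)\le\int_0^\infty(1-e^{-m})\,dt=\int_0^\infty\psi(m)(\lambda_\tau-m')\,dt=c(\tau).
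\label{cinf}
\end{equation}
The variable $q^{S(s,t)}$ has mean $e^{-(t-s)}$ and second moment $e^{-(1+q)(t-s)}$, so its
variance vanishes as $q\to1$. Thus $Z(t)\to m(t)$ in mean and $p_0(t)\to e^{-m(t)}$.
By Fatou's lemma and \eqref{cinf}, $C(\lambda_\tau)\to c(\tau)$. Together with the Lemma
this establishes

\medskip

\textit{{\bf Theorem 2.} For geometric batches rectangular bursts are extremal: for all
$a>0$ and $0<q<1$,
$$
\Gamma_q(a)=\sup_{\tau>0}\frac{C(\lambda_\tau)}{\tC(\lambda_\tau)} .
$$
Moreover,
\begin{equation}
\Ggeo(a)=\lim_{q\to1}\Gamma_q(a)=\sup_{\tau>0}\frac{c(\tau)}{\widetilde c(\tau)}
=\sup_{\tau>0}\frac{(1+a)\int_0^\tau\psi\bigl(a(1-e^{-t})\bigr)\,dt}
{\tau+\frac a{1+a}\bigl(1-e^{-(1+a)\tau}\bigr)} .
\label{formula}
\end{equation}}

\medskip

As $\tau\to\infty$, the ratio in \eqref{formula} tends to the constant-intensity value
$(1+a)\psi(a)$. To see when a finite burst is better, put
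$\Delta(\tau)=c(\tau)-(1+a)\psi(a)\widetilde c(\tau)$ and $z=e^{-\tau}$. Since
$ae^a\psi(a-az)=(e^a-e^{az})/(1-z)$, we have
\begin{equation}
e^a\Delta'(\tau)=\sum_{n\ge2}\frac{a^n}{n!}\bigl(z+z^2+\dots+z^{n-1}\bigr)-a(e^a-1)z^{1+a}.
\label{delta}
\end{equation}
Hence $e^{(1+a)\tau}\Delta'(\tau)$ is a convex function of $\tau$. At $\tau=0$ it equals
$(1+a)e^{-a}-1<0$. So $\Delta'$ changes sign at most once, from minus to plus, and
$\sup_\tau\Delta(\tau)=\max\{0,\Delta(\infty)\}$. Let $h_n=1+\frac12+\dots+\frac1n$ and $h_0=0$.
Integration of \eqref{delta} gives
\begin{equation}
(1+a)e^a\Delta(\infty)=\sum_{n\ge2}\bigl(h_{n-1}+nh_{n-2}-n\bigr)\frac{a^n}{n!}.
\label{series}
\end{equation}
The term with $n=2$ is negative and all the others are positive. After division by $a^2$
the series increases from $-1/2$ to $\infty$. This yields

\medskip

\textit{{\bf Corollary 1.} Let $a_0=1.029\dots$ be the unique positive zero of the series
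\eqref{series}. Then $\Ggeo(a)=(1+a)\psi(a)$ for $a\le a_0$, and $\Ggeo(a)>(1+a)\psi(a)$
for $a>a_0$.}

\medskip

Finally let $a\to\infty$ and put $\ell=\ln a-\ln\ln a+\gamma$. In \eqref{cinf} the part of
the first integral over $t>\tau$ equals $\Ein(m(\tau))$. Also $\widetilde c(\tau)$ is at least
the probability of an arrival. Therefore
$$
\Ein\bigl(a(1-e^{-\tau})\bigr)\le c(\tau)\le\min\{a\tau,\ \tau+\Ein(a\tau)\},\qquad
1-e^{-a\tau}\le\widetilde c(\tau)\le1+\tau .
$$
The choice $\tau=1/\ln a$ gives $c/\widetilde c\ge(\ell+o(1))/(1+\tau)=\ell-1+o(1)$.

For the converse, if $a\tau\le1$ then $c/\widetilde c\le(1-e^{-1})^{-1}$. If
$1\le a\tau\le\sqrt a$, then $c/\widetilde c\le(\frac12\ln a+O(1))/(1-e^{-1})$. Both bounds
are below $\ell-1$ for large $a$. If $a\tau\ge\sqrt a$, then
$\widetilde c(\tau)=(1+\tau)(1+O(1/a))$ uniformly in $\tau$. In this range the inequality
$\ln\tau\le(\ell-2)\tau-1-\ln(\ell-2)$ gives, again uniformly,
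$$
c(\tau)\le\tau+\ln a+\ln\tau+\gamma+o(1)\le(\ell-1)(1+\tau)+o(1).
$$
Thus we have

\medskip

\textit{{\bf Corollary 2.} As $a\to\infty$,
$\Ggeo(a)=\ln a-\ln\ln a+\gamma-1+o(1)$. In \eqref{formula} this value is reached, up to $o(1)$,
by bursts whose length is the mean batch service time divided by $\ln a$.}

\section{Examples}

\subsection{Example 1}

Take $q=0.9$, $\mu=1$ and $\lambda(t)=0.8+0.1\sin(2\pi t)$, as in the last figure of
\cite{zeifman}. Then $\overline a=8$ and $a=9$, and by Proposition~1 the gain is below $1.25$.
Since $\kappa=9/8$, no choice of $\mu$ and $\vb$ can raise the gain of this intensity to $1.43$.

Keep $q$, $\mu$ and the average intensity $0.8$, but let $\lambda(t)=1000$ during the first
time unit of each period of length $1250$, and $\lambda(t)=0$ otherwise. The mean busy time
of the blocking server in a period is at most $1+10=11$. For the single burst, comparison
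of the sum $M$ with an integral gives
$$
C\ge M(1000)\ge\frac{\Ein(1000)}{\ln(1/q)}>71.04 .
$$
By \eqref{jensen}, less than $10^4e^{-124}$ of this busy time falls outside the first period.
So the gain exceeds $71/11>6.4$, although all time averages are the same as before.

The table compares the largest gains at several peak loads. The entries are numerical values of the
formulas in Proposition~1 and Theorems~1 and~2, rounded to two decimals.

\begin{center}
\begin{tabular}{r|c|c|c|c}
 & constant $\lambda$ & geometric $\vb$ & \multicolumn{2}{c}{arbitrary $\vb$} \\
$a$ & $(1+a)\psi(a)$ & $\Ggeo(a)$ & lower bound & upper bound \\
\hline
1 & 1.26 & 1.26 & 1.37 & 1.50 \\
10 & 1.10 & 1.91 & 3.60 & 4.50 \\
100 & 1.01 & 3.24 & 26.01 & 27.00
\end{tabular}
\end{center}

\subsection{Example 2}

This example shows that Theorem~1 needs a non-random intensity. Let $\mu=1$. For integers
$r,K\ge2$ let a batch have size $K^i$ with probability $\sigma K^{-i}$, $1\le i\le r$, where
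$\sigma$ is the normalizing constant. Then $b=r\sigma$ and $L=a/b$. Let the arrival intensity be $0$
while $\tX(t)=0<X(t)$, and $L$ at all other times. When arrivals are on, batches of size $K^j$
come at the rate $(a/r)K^{-j}$.

The pair of systems regenerates whenever both become empty. In each cycle the blocking
system admits one batch and has mean busy time $b$. Suppose this batch has size $K^i$, and let
$K\to\infty$ with $r$ fixed. Its lifetime has mean $K^i$ and second moment at most $2K^{2i}$,
while larger batches come at the total rate $O(K^{-i-1})$. So for $j>i$, with probability
$(1+o(1))(a/r)K^{i-j}$, a larger batch arrives during this lifetime and the first such batch has
size $K^j$. In that event at least $K^j-K^i$ customers remain in the skipping system when the
blocking system empties. Hence the mean extra busy time of the skipping server in a cycle is at least
$$
(1+o(1))\sum_{i=1}^r\sigma K^{-i}\,\frac ar\,(r-i)K^i=(1+o(1))\,\frac{ab(r-1)}{2r}.
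$$
By the renewal reward theorem the gain is at least $1+a(r-1)/(2r)-o(1)$. For large $r$ this
is close to $1+a/2$, which exceeds $2+a/4$ whenever $a>4$.

\section{Conclusion}

With constant intensities, queue skipping improves on the utilization of the blocking
system by less than $30\%$. With non-random time-varying arrivals the largest possible
factor is logarithmic in the peak load $a$ for geometric batches, and it is $a/4$ plus a
number between $1$ and $2$ for general batches. No other rule for choosing which batch to
keep does better. Time averages of the intensities do not determine the gain, as Example~1 shows.

Two questions are left open. The first is the exact value of $\Gamma(a)$, and in particular
whether it equals $\Gamma_-(a)$. The second is to describe the batch size distributions for
which rectangular bursts are extremal. The decomposition \eqref{mixture} uses the geometric
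law both in \eqref{hazard} and in the equation for the blocking system, and we have not extended it
beyond this case.

\end{document}
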